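# Split Pseudoconvex Optimization with Many Objectives in Hilbert Spaces Has Complexity Exponent 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the problem of finding a point whose images under $m$ bounded linear operators minimize $m$ functions over given closed convex sets. We assume that a solution exists and that each function is pseudoconvex on its whole Hilbert space, with Lipschitz gradient. Tseng-type methods guarantee a residual $\varepsilon$ after $O(\varepsilon^{-2})$ rounds of evaluations. We give a deterministic algorithm that needs $O(\varepsilon^{-4/3})$ rounds, up to factors logarithmic in $m$ and $1/\varepsilon$. When $m$ is at least of order $\varepsilon^{-2/3}$, the exponent $4/3$ is optimal in infinite dimension, even for randomized algorithms. For two unconstrained objectives, the optimal exponent lies between $10/9$ and $6/5$. Thus the rate $O(\varepsilon^{-1})$ of the convex case is already unattainable with two objectives.

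**Keywords:** split problem; pseudoconvex optimization; pseudomonotone operator; acceleration; oracle complexity

## 1. Introduction

Let $C$ and $Q$ be closed convex subsets of two real Hilbert spaces, and let $A$ be a bounded linear operator between these spaces. The split optimization problem asks for a point $x^*$ with
$$x^*\in\operatorname{argmin}_C F\quad\text{and}\quad Ax^*\in\operatorname{argmin}_Q G.\tag{1}$$
For $F=G=0$ this is the split feasibility problem [2]. For pseudoconvex $F$ and $G$ it is a split variational inequality [3] with pseudomonotone operators. As with multiple-set split problems [4,5], one may allow more objectives and seek $x^*\in H$ with
$$A_ix^*\in\operatorname{argmin}_{C_i}F_i,\qquad i=1,\dots,m.\tag{2}$$
Here $A_i:H\to H_i$ is bounded and linear, $C_i\subset H_i$ is closed and convex, and $\nabla F_i$ is $L_i$-Lipschitz.

Zhu and Liou [1, Section 4] treat (1), with additional fixed point constraints, by applying Tseng's step [6]
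$$y=\operatorname{proj}_C(x-\gamma\nabla F(x)),\qquad x^+=y+\gamma(\nabla F(x)-\nabla F(y))$$
in each space. Their theorem gives no rate. We ask how fast the problem can be solved by any method.

We measure accuracy by the natural residual, which vanishes exactly at solutions:
$$\operatorname{Res}(x)^2=\sum_{i=1}^m\big\|A_ix-\operatorname{proj}_{C_i}\big(A_ix-L_i^{-1}\nabla F_i(A_ix)\big)\big\|^2.$$
A *round* consists, for every $i$, of one evaluation of $(F_i,\nabla F_i)$ and one projection onto $C_i$, at points chosen by the algorithm. Suppose that $\sum_i\|A_ix\|^2\le\alpha^2\|x\|^2$ and that a solution lies within distance $R$ of the initial point. For the target $\operatorname{Res}\le\varepsilon$, put
$$K=\alpha R/\varepsilon.$$

Fejér estimates for extragradient-type methods, such as [1, (44)] or those in [7], give $O(K^2)$ rounds. We know of no better published bound for (1) or (2). In the convex case, accelerated minimization [8] of $\sum_i(F_i(y_i)/L_i+\|y_i-A_ix\|^2)$ over $x$ and $y_i\in C_i$ gives $O(K)$. That argument does not extend, because a sum of pseudoconvex functions need not even be quasiconvex.

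For objectives that are pseudoconvex on the whole space, we prove the following.

- Problem (2) can be solved in $O(K^{4/3}(\log^2K+\log m))$ rounds, given $L_i$, $\alpha$ and $R$ (Theorem 1).
- If $m\ge K^{2/3}$, every randomized algorithm needs $\Omega(K^{4/3})$ rounds in $\ell^2$ (Theorem 2).
- Without the constraints $C$ and $Q$, the complexity of (1) in infinite dimension lies between $K^{10/9}$ and $K^{6/5}$, up to logarithmic factors (Theorems 3 and 4).

Several ingredients come from earlier work. Normalized gradient steps for quasiconvex functions are due to Nesterov [9], and their analysis in the smooth case appears in [10]. Steps based on a target value go back to Polyak [11]. We use the line-search form of acceleration from [12,13], applied to a Moreau envelope as in [14]. Those works assume convexity or quasar-convexity, which we do not have. The lower bounds use zero-chains [15], the separation of a chain into odd and even links [16], and long convex chains placed between nonconvex links [17].

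## 2. Preliminaries

A differentiable function $F$ is *pseudoconvex* if $F(z)<F(y)$ implies $\langle\nabla F(y),z-y\rangle<0$. We write $t_+=\max\{t,0\}$, coordinatewise for vectors. We put $\nu_F(y)=\nabla F(y)/\|\nabla F(y)\|$, with $\nu_F(y)=0$ if $\nabla F(y)=0$.

**Lemma 1** ([18])**.** *If $F$ is pseudoconvex and $F(z)\le F(y)$, then $\langle\nabla F(y),z-y\rangle\le0$.*

**Lemma 2** ([8, Lemma 2.3])**.** *Let $\psi$ be convex with $L$-Lipschitz gradient, and let $y^+=\operatorname{proj}_C(y-\nabla\psi(y)/L)$. Then $\psi(y^+)-\psi(z)\le\frac L2\|y-z\|^2$ for all $z\in C$.*

The next lemma provides a substitute for the gradient inequality of a smooth convex function. The vector $s$ is an arbitrary guess for the gradient at $y^*$.

**Lemma 3.** *Let $F$ be pseudoconvex with $1$-Lipschitz gradient. Let $0\le\Delta\le F(y)-F(y^*)$ and $a=\nabla F(y^*)$. Then*
$$\langle\nu_F(y),y-y^*+a\rangle\ge\sqrt{\|a\|^2+2\Delta}.\tag{3}$$
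*Moreover, for every $s$, the vector $d=\sqrt{\|s\|^2+2\Delta}\;\nu_F(y)-s$ satisfies*
$$\langle d+s,y-y^*\rangle+\langle d,a-s\rangle\ge\Delta+\tfrac12\|d\|^2.\tag{4}$$

**Proof.** If $\nabla F(y)=0$, then $y$ and $y^*$ are global minimizers. So $a=0$, $\Delta=0$ and $d=-s$, and both claims hold.

Otherwise, let $z=y^*-a+\sqrt{\|a\|^2+2\Delta}\,\nu_F(y)$. Then
$$F(z)\le F(y^*)+\langle a,z-y^*\rangle+\tfrac12\|z-y^*\|^2=F(y^*)+\Delta\le F(y),$$
and Lemma 1 gives (3). Multiplying (3) by $\sqrt{\|s\|^2+2\Delta}$ and using the Cauchy–Schwarz inequality, we get
$$\langle d+s,y-y^*+a\rangle\ge\langle a,s\rangle+2\Delta.$$
Since $\|d+s\|^2=\|s\|^2+2\Delta$, we have $\langle d,s\rangle=\Delta-\frac12\|d\|^2$. This yields (4). □

For the lower bounds, write points of $\mathbb R^{k+1}$ as $(x_0,\dots,x_k)$ and fix $\eta>0$. Let $\Pi_r$ set the coordinates of index greater than $r$ to zero, and let
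$$U_r=\{x:|x_j|<\eta/2\text{ for all }j\ge r\}.$$
A function $f$ is a *chain* if $f=f\circ\Pi_r$ on $U_r$ for $1\le r\le k$. Given orthonormal vectors $u_0,\dots,u_k\in\ell^2$, we regard $f$ as a function on $\ell^2$ through $x_j=\langle u_j,x\rangle$.

**Lemma 4.** *Consider finitely many differentiable chains and a randomized algorithm on $\ell^2$ that queries their values and gradients for $k-1$ rounds. There are orthonormal $u_0,\dots,u_k$ for which its output lies in $U_k$ with probability at least $3/4$.*

**Proof.** We take $u_r$ to be the standard basis vector of index $n_r$, where $0=n_0<n_1<\cdots$ are chosen inductively. Run the algorithm with the answers of $f\circ\Pi_r$ in round $r$, and regard its output as a query in round $k$.

The queries in round $r$ are finitely many random vectors that depend only on the random seed and $u_0,\dots,u_{r-1}$. Their coordinates tend to zero almost surely. Choose $n_r$ so that, with probability at least $1-1/(4k)$, all their coordinates of index at least $n_r$ have modulus less than $\eta/2$. With probability at least $3/4$, every query in every round $r$ then lies in the open set $U_r$. On this event the run agrees with the true one. □

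We shall divide $\{1,\dots,k\}$ into consecutive blocks of length $n$, call the first index of each block its *head*, and take $\eta=1/(2n)$. For $j$ and $j+1$ in the same block, put $l_j(x)=(x_j-x_{j+1}-\eta)_+$. Define the convex chains
$$v=\Big(\sum_jl_j^2\Big)^{1/2},\qquad V_1=\tfrac14\sum_{j\text{ odd}}l_j^2,\qquad V_2=\tfrac14\sum_{j\text{ even}}l_j^2.$$
The gradients of $V_1$ and $V_2$ are $1$-Lipschitz. If $j$ lies in the block with head $J$, then
$$\|\nabla V_1\|^2+\|\nabla V_2\|^2=\tfrac12v^2,\qquad x_j\ge x_J-\tfrac12-\sqrt n\,v(x).\tag{5}$$

## 3. Main Results

We impose the following conditions on (2).

(c1) Each $F_i$ is pseudoconvex on $H_i$, with $L_i$-Lipschitz gradient.

(c2) Each $C_i$ is closed and convex, and $\sum_i\|A_ix\|^2\le\alpha^2\|x\|^2$ for all $x$.

(c3) Some solution $x^*$ lies within distance $R$ of the initial point.

In the upper bounds we translate and rescale so that the initial point is $0$ and $L_i=\alpha=R=1$. Then $\varepsilon=1/K$, and we assume $K\ge2$. The optimal values $F_i^*=F_i(A_ix^*)$ are not known to the algorithm.

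The algorithm is built from two procedures.

**The value step.** Given $(x,s_1,\dots,s_m)$, compute
$$\begin{cases}y_i=\operatorname{proj}_{C_i}(A_ix-s_i),\qquad e_i=A_ix-y_i,\\ d_i=\sqrt{\|s_i\|^2+2\Delta_i}\;\nu_{F_i}(y_i)-s_i,\\ x^+=x-\frac13\sum_iA_i^*(d_i+e_i),\qquad s_i^+=s_i+\frac13d_i.\end{cases}\tag{6}$$
The numbers $\Delta_i\ge0$ may depend on $y_i$. A run of value steps always starts from $x=0$ and $s_i=\nabla F_i(0)$.

**The accelerated run.** The data are maps $\varphi:H\to\mathbb R$ and $g:H\to H$, a point $x^0$, a number $\gamma>0$ and an integer $N\ge2$. Put $\delta=N^{-2}$ and $z^0=0$, and let $\mathbb B$ be the closed unit ball. For $k=0,\dots,N-1$, proceed as follows.

Write $x(t)=x^k+t(z^k-x^k)$. If $\varphi(z^k)\le\varphi(x^k)$, set $p^k=z^k$. Otherwise, bisect $[0,1]$, maintaining an interval $[t,t']$ with
$$\varphi(x(t))\le\varphi(x^k)<\varphi(x(t')),$$
until $\delta/2<t'-t\le\delta$, and set $p^k=x(t)$. Then compute
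$$x^{k+1}=p^k-\tfrac12g(p^k),\qquad z^{k+1}=\operatorname{proj}_{\mathbb B}(z^k-\gamma g(p^k)).$$

In Algorithm 1 we use
$$\varphi(x)=\sum_i\big(F_i(\tilde y_i)+\|\tilde y_i-A_ix\|^2\big),\qquad g(x)=2\sum_iA_i^*(A_ix-\tilde y_i).\tag{7}$$
Here $\tilde y_i$ results from $\lceil\log_{3/2}(6/\delta)\rceil$ projected gradient steps for $F_i(y)+\|y-A_ix\|^2$ on $C_i$, with step size $1/3$, started at $A_ix$.

> **Algorithm 1.** Choose an integer $N\ge2$.
>
> *Step 1.* For each $i$ in parallel, consider the single objective $F_i$ on $C_i\subset H_i$, with the identity operator. For each $j=0,\dots,\lceil\log_2m\rceil$, run $N$ value steps with $\Delta_i=4\cdot2^{-j}/N$. Let $b_i$ be the least value $F_i(y_i)$ found.
>
> *Step 2.* Run $N$ value steps for the full problem with $\Delta_i=(F_i(y_i)-b_i)_+$. Let $\bar x$ be an iterate minimizing $\sum_i(\Delta_i+\|e_i\|^2)$.
>
> *Step 3.* Perform the accelerated run with (7), $x^0=\bar x$ and $\gamma=\sqrt N/8$. Return a point $p^k$ of least residual.

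**Remark 1.** Steps 1 and 2 bring $\varphi$ within $O(1/N)$ of its minimum. Step 3 converts this small gap into a bound on the sum of the squared residuals. Each $A_i$ and $A_i^*$ is applied a bounded number of times per round.

**Lemma 5.** *Suppose that $\|x^0-x^*\|\le2$ and that, for all $x,x'$ within distance $3$ of $x^*$,*
$$\begin{aligned}\varphi(x')&\le\varphi(x)+\langle g(x),x'-x\rangle+\|x'-x\|^2+\delta^2,\\ \|x-\tfrac12g(x)-x^*\|&\le\|x-x^*\|+\delta.\end{aligned}\tag{8}$$
*Then the accelerated run stays within distance $3$ of $x^*$, and*
$$\sum_{k<N}\langle g(p^k),p^k-x^*\rangle\le\frac1{2\gamma}+2\gamma\big(\varphi(x^0)-\varphi(x^N)+N\delta^2\big)+27N\delta.\tag{9}$$

**Proof.** We have $\|z^k-x^*\|\le2$ and, inductively, $\|x^k-x^*\|\le2+k\delta\le3$. If bisection is used and $h=t'-t$, then (8) gives
$$0<h\langle g(p^k),z^k-x^k\rangle+25h^2+\delta^2.$$
Hence $\langle g(p^k),p^k-z^k\rangle\le27\delta$ in both cases. Since $\varphi(p^k)\le\varphi(x^k)$, (8) also gives
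$$\|g(p^k)\|^2\le4\big(\varphi(x^k)-\varphi(x^{k+1})+\delta^2\big).$$
Finally,
$$2\gamma\langle g(p^k),z^k-x^*\rangle\le\|z^k-x^*\|^2-\|z^{k+1}-x^*\|^2+\gamma^2\|g(p^k)\|^2.$$
Combining these estimates and summing over $k$ proves (9). □

**Theorem 1.** *Under (c1)–(c3), Algorithm 1 uses $O(N(\log^2N+\log m))$ rounds and returns a point with*
$$\operatorname{Res}\le14\,\alpha R\,N^{-3/4}.$$

**Proof.** We first analyze a value step in which $\Delta_i\le F_i(y_i)-F_i^*$ for all $i$. Put $a_i=\nabla F_i(A_ix^*)$. The projection in (6) gives $\langle e_i-s_i,y_i-A_ix^*\rangle\ge0$. Adding this to (4) and using $A_ix=y_i+e_i$, we obtain
$$\langle d_i+e_i,A_i(x-x^*)\rangle+\langle d_i,a_i-s_i\rangle\ge\Delta_i+\tfrac12\|d_i+e_i\|^2+\tfrac12\|e_i\|^2.$$
Let $W=\|x-x^*\|^2+\sum_i\|s_i-a_i\|^2$. Expanding the squares and using $\|d_i\|^2\le2\|d_i+e_i\|^2+2\|e_i\|^2$, we find
$$W^+\le W-\tfrac23\sum_i\Delta_i-\tfrac19\sum_i\|e_i\|^2.\tag{10}$$

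In Step 1, the initial value of $W$ for objective $i$ is at most $2R_i^2$, where $R_i=\|A_ix^*\|$ and $\sum_iR_i^2\le1$. Take the largest available $j$ with $2^{-j}\ge R_i^2$, so that $2^{-j}\le2R_i^2+1/m$. In that run some $y_i$ has $F_i(y_i)-F_i^*<4\cdot2^{-j}/N$, since otherwise (10) would make $W$ negative. Thus $b_i\ge F_i^*$ and $\sum_i(b_i-F_i^*)\le12/N$.

In Step 2, (10) holds at every step, and initially $W\le2$. So $\sum_i(\Delta_i+\|e_i\|^2)\le18/N$ at $\bar x$. With the corresponding points $y_i$, we conclude that
$$\|\bar x-x^*\|\le2,\qquad\sum_i\big(F_i(y_i)-F_i^*+\|y_i-A_i\bar x\|^2\big)\le30/N.\tag{11}$$

We turn to Step 3. For fixed $x$, the function $F_i(y)+\|y-A_ix\|^2$ is strongly convex with $3$-Lipschitz gradient. Let $\hat y_i$ minimize it on $C_i$, and let $\Phi(x)$ be the sum of the minimum values. Then $\Phi\ge\sum_iF_i^*$, and (11) gives $\Phi(\bar x)\le\sum_iF_i^*+30/N$. Put
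$$w_i=2(A_ix-\hat y_i),\qquad\|w\|^2=\sum_i\|w_i\|^2,\qquad\hat g=\sum_iA_i^*w_i.$$
The vector $w_i-\nabla F_i(\hat y_i)$ is normal to $C_i$ at $\hat y_i$. Together with Lemma 1, this gives $\langle w_i,\hat y_i-A_ix^*\rangle\ge0$. Also $\hat y_i=\operatorname{proj}_{C_i}(\hat y_i+w_i-\nabla F_i(\hat y_i))$, so nonexpansiveness gives $\operatorname{Res}(x)\le\frac32\|w\|$. Therefore
$$\langle\hat g,x-x^*\rangle\ge\tfrac12\|w\|^2\ge\tfrac29\operatorname{Res}(x)^2.\tag{12}$$
Since $\|\hat g\|\le\|w\|$, it follows that $\|w\|\le2\|x-x^*\|$ and $\|x-\frac12\hat g-x^*\|\le\|x-x^*\|$.

The inner projected gradient map is a $\frac23$-contraction. If $\|x-x^*\|\le3$, its initial error in the product space is $\|w\|/2\le3$. The number of inner steps and Lemma 2 therefore give
$$\|g(x)-\hat g\|\le\delta,\qquad\Phi(x)\le\varphi(x)\le\Phi(x)+\delta^2.$$
This proves the second inequality in (8). The first follows by using the points $\tilde y_i$ computed at $x$ as competitors in the definition of $\Phi(x')$.

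Now (9) and (12) yield
$$\tfrac29\sum_{k<N}\operatorname{Res}(p^k)^2\le\frac4{\sqrt N}+\frac{\sqrt N}4\cdot\frac{32}N+\frac{30}N\le\frac{42}{\sqrt N}.$$
Hence $\min_k\operatorname{Res}(p^k)^2\le189N^{-3/2}$. Steps 1 and 2 use $O(N(1+\log m))$ rounds. Step 3 evaluates (7) $O(N\log N)$ times, each at a cost of $O(\log N)$ rounds. □

The next theorem shows that the exponent cannot be improved.

**Theorem 2.** *There is $c>0$ such that the following holds for all sufficiently large $K$ and all $m\ge K^{2/3}$. For every randomized algorithm using at most $cK^{4/3}$ rounds, there is an instance satisfying (c1)–(c3) on which its output has $\operatorname{Res}>\alpha R/K$ with probability at least $3/4$. One may take $C_i=H_i=H=\ell^2$ and operators $A_i\in\{I,0\}$ known to the algorithm.*

**Proof.** Put $n=\lfloor(K/800)^{2/3}\rfloor$ and $k=n^2$, with $n$ blocks of length $n$. For each head $J$ we construct a pseudoconvex chain $f_J$. It is almost flat until all earlier coordinates are large, and then it has a substantial derivative in $x_J$.

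Choose smooth nonincreasing functions $\xi_j$ with $\xi_j(s)=4$ for $s\le3-j/k$ and $\xi_j(s)=-1$ for $s\ge3-(j-1)/k$. Write $\xi=(\xi_1,\dots,\xi_J)$. For $\omega\in\mathbb R^J$, let $\sigma(\omega)$ be the unique $s\ge0$ satisfying
$$\|(\xi(s)-\omega)_+\|=s.\tag{13}$$
The left side is nonincreasing in $s$ and $1$-Lipschitz in $\omega$, so $\sigma$ is $1$-Lipschitz. Where $\sigma>0$, implicit differentiation gives
$$\nabla\sigma=-\frac{u}{1-\langle u,\xi'(\sigma)\rangle},\qquad u=\frac{(\xi(\sigma)-\omega)_+}{\sigma}.$$
Here $u$ is a unit vector and the denominator is at least $1$. Thus $\nabla\sigma$ is locally Lipschitz on $\{\sigma>1\}$ with a uniform constant $\Lambda\ge1$. Define $h$ by $h(0)=0$ and
$$h'(s)=\tfrac12\big(\min\{s,2-s\}\big)_++\tfrac1{2\Lambda}\min\{s,1\},$$
and put
$$f_J(x)=h\big(\sigma(x_1,\dots,x_{J-1},3+x_J/8)\big).$$

*Smoothness.* On $\{\sigma\le2\}$, the function $\sigma$ is the distance to the orthant $\{\omega\ge4\}$. There the Hessian of $h\circ\sigma$ has norm at most $\sup_s\max\{|h''(s)|,h'(s)/s\}\le1$ almost everywhere. On $\{\sigma>2\}$ its norm is at most $1/2$. The gradient is locally Lipschitz, so $\nabla f_J$ is $1$-Lipschitz.

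*Pseudoconvexity.* If $\sigma(\omega')<\sigma(\omega)=s$, then $\|(\xi(s)-\omega')_+\|<s$. The left side of (13) is convex in $\omega$, so $\langle-u,\omega'-\omega\rangle<0$. Since $h'(s)>0$, the function $f_J$ is pseudoconvex.

*Chain property.* Only $r<J$ needs checking. For $x\in U_r$ and $s\le3-r/k$, the left side of (13) exceeds $3$. Hence $\sigma>3-r/k$. In this range all terms of index $j>r$ vanish, so $f_J(x)=f_J(\Pi_rx)$.

Take as objectives the $n$ functions $f_J$, together with $n$ copies each of $V_1$ and $V_2$, and the convex chain $\frac12\sum_{j\ge1}(-x_j-\eta)_+^2$. Give them all the operator $I$. Complete this list of $3n+1\le m$ objectives with zero functions and zero operators. The point $(0,8,\dots,8)$ minimizes every objective, so we may take $L_i=1$, $R=8n$ and $\alpha=2\sqrt n$.

Suppose that $x\in U_k$ and $\operatorname{Res}(x)\le1/50$. Then $x_j\ge-1$ for all $j\ge1$. By (5), $x_j\ge x_J-1$ throughout the block with head $J$. Since $|x_k|<1$, some head has $x_J<5$. Choose the first one. Then $x_j\ge4$ for $1\le j<J$, so
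$$\sigma=1-x_J/8\in(3/8,\,9/8].$$
Consequently $\|\nabla f_J(x)\|\ge3/128>1/50$, a contradiction.

By Lemma 4, after $n^2-1$ rounds the residual exceeds $1/50\ge\alpha R/K$ with probability at least $3/4$. □

**Corollary 1.** *Under (c1)–(c3), let $m\ge K^{2/3}$ be at most polynomial in $K$. The optimal dimension-free number of rounds, deterministic or randomized, is $\Omega(K^{4/3})$ and $O(K^{4/3}\log^2K)$.*

## 4. Application to the Split Problem with Two Objectives

Theorem 1 solves (1) in $O(K^{4/3}\log^2K)$ rounds for arbitrary closed convex $C$ and $Q$. Without these constraints, the exponent is strictly between $1$ and $4/3$.

**Theorem 3.** *Assume (c1)–(c3) and $C_i=H_i$. For fixed $m$, a deterministic algorithm reaches $\operatorname{Res}\le\varepsilon$ in $O(K^{6/5}\log^2K)$ rounds.*

**Proof.** Perform Steps 1 and 2 with $N=\lceil110m^3K^{6/5}\rceil$. Smoothness and $\|\nabla F_i\|^2\le2(F_i-F_i^*)$ turn (11) into $F_i(A_i\bar x)-F_i^*\le60/N$. So we know an interval of length $60/N$ containing $F_i^*$. We refine these intervals by bisection.

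Let $\ell_i$ be the current midpoints. Put $\psi(s)=s$ for $s\le0$ and $\psi(s)=\varepsilon\sqrt{\varepsilon^2+2s}-\varepsilon^2$ for $s\ge0$. Define
$$\varphi(x)=\sum_i\psi(F_i(A_ix)-\ell_i),\qquad g=\nabla\varphi.$$
Write $\theta_i=\psi'(F_i(A_ix)-\ell_i)\in(0,1]$ and $r_i=\sqrt{2(F_i(A_ix)-F_i^*)}$. By (3),
$$\langle g(x),x-x^*\rangle\ge\sum_i\theta_ir_i\|\nabla F_i(A_ix)\|\ge\|g(x)\|^2.\tag{14}$$
This and the concavity of $\psi$ imply (8). Perform the accelerated run from $\bar x$ with $\gamma=K^{4/5}$, and stop if some $\operatorname{Res}(p^k)\le\varepsilon$. Otherwise, there are two cases.

*Case 1: some $F_i(A_ix^N)<\ell_i-\varepsilon^2$.* Then $F_i^*<\ell_i-\varepsilon^2$, and we keep the lower half of that interval.

*Case 2: there is no such index.* Then
$$\varphi(\bar x)-\varphi(x^N)\le m\varepsilon\sqrt{120/N}+m\varepsilon^2\le12mK^{-8/5},$$
so the right side of (9) is at most $54mK^{-4/5}$. Choose $i$ such that $\|\nabla F_i(A_ip^k)\|\ge\varepsilon/\sqrt m$ for at least $N/m$ values of $k$. If $F_i^*\le\ell_i+\varepsilon^2$, then at those points
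$$\theta_ir_i\ge\frac{\varepsilon r_i}{\sqrt{3\varepsilon^2+r_i^2}}\ge\frac{\varepsilon}{2\sqrt m}.$$
By (14), the left side of (9) would be at least $N\varepsilon^2/(2m^2)\ge55mK^{-4/5}$, which is impossible. Thus $F_i^*>\ell_i+\varepsilon^2$, and we keep the upper half.

An interval can be halved only while its length exceeds $2\varepsilon^2$. The process therefore stops after $O(m\log K)$ runs, each costing $O(N\log N)$ rounds. □

**Theorem 4.** *There is a constant $c$ such that, for all sufficiently large $K$, every randomized algorithm using at most $K^{10/9}/(\log K)^c$ rounds has $\operatorname{Res}>\alpha R/K$ with probability at least $3/4$ on some instance of (1) satisfying (c1)–(c3). The instance has $C=\ell^2$, $Q=\ell^2\oplus\ell^2$, $Ax=(x,x)$, and $G$ convex.*

**Proof.** We construct $F$ as a staircase with $P$ nearly flat parts, each hiding one block of coordinates. The flat parts disappear wherever $G$ is nearly stationary.

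Let $P$ be a large integer, and set
$$n=P^4,\quad k=P^5,\quad a=3P^2,\quad\lambda=11\ln P,\quad q=\lceil\lambda\rceil,\quad\mu=\lambda^4.$$
Below, $O(\cdot)$ hides absolute constants, and $\lesssim$ also hides fixed powers of $\lambda$.

*Step 1: construction.* Fix a smooth, nonzero, $1$-periodic function $\zeta$ with $0\le\zeta\le1$, $|\zeta'|\le\frac12$, and $\zeta=0$ on $[-\frac14,\frac14]$. Put
$$\rho(t)=1+(P/\mu)\zeta(t/P).$$
We choose smooth nondecreasing thresholds $\xi_j(t)$, each constant before and after it rises. In block $\beta=1,\dots,P$ they behave as follows.

- The threshold of the head rises from $-a$ to $6a$ on $[(\beta-1)P,\beta P]$. There $\xi_j'=c_0P\zeta(t/P)=c_0\mu(\rho-1)$, where $c_0=21/\int_0^1\zeta$.
- The other thresholds rise from $-a$ to $3a$, one after another in the order of their indices, within $[\beta P-1,\beta P+1]$. They satisfy $\xi_j'=O(an)$ and $\xi_j''=O(an^2)$. Both bounds are less than $e^\lambda$.

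Only one threshold rises at a time. Define
$$M(t,x)=\Big(a^q+\sum_{j=1}^k(\xi_j(t)-x_j)_+^q\Big)^{1/q},$$
$$E(t,x)=M(t,x)+t+\mu\sqrt{v(x)^2+\rho(t)^2}+P\ln(1+e^{-x_0/P})-2a.$$
The function $E$ is convex in $x$, and $E_t\ge M_t+\frac12\ge\frac12$. Let $\tau(x)$ be the unique root of $E(\cdot,x)$.

Next choose a smooth function $\theta$ with $e^{-\lambda}\le\theta=O(1)$ and
$$\theta=e^{-\lambda}\text{ on }[-1,1],\quad\theta=1\text{ off }[-3,3],\quad\theta'=O(\lambda\theta),\quad\textstyle\int(1-\theta)=0.$$
For example, take $\theta=\exp(-\lambda\chi_1+c_1\chi_2)$ with fixed bumps $\chi_1,\chi_2$ supported in $[-2,2]$ and $[2,3]$, and adjust $c_1=O(1)$. For $w\ge1$, put $\kappa(w)=e^{-2\lambda(w-1)}$ and
$$B(t,w)=\int_0^t\rho-(1-\kappa(w))\sum_{\beta=1}^P\int_{-\infty}^{t-\beta P}(1-\theta).$$
Call the intervals $|t-\beta P|<3$, for $1\le\beta\le P$, *windows*. Outside the windows, $B$ is independent of $w$ and $B_t=\rho$. Inside them, $\rho=1$ and $B_t=\kappa+(1-\kappa)\theta(t-\beta P)$. Finally, let
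$$w(x)=\sqrt{1+v(x)^2},\qquad\Psi(x)=B(\tau(x),w(x)),\qquad F=\chi\big(B(P^2+5,1)-\Psi\big),$$
where $\chi(s)=\int_0^s\min\{r_+,1\}\,dr$. The second objective is
$$G(y,y')=V_1(y)+V_2(y')+\tfrac12(y_0)_+^2.$$

At $x^*=(0,6a,\dots,6a)$ we have $M=a$, $v=0$ and $E(P^2+5,x^*)<0$. So the nonnegative functions $F$ and $G\circ A$ vanish there, and we may take $R=18P^{9/2}$.

*Step 2: the chain property.* Let $t_r\in(0,P^2+1]$ be the time at which $\xi_r$ finishes rising. For $x\in U_r$ we have $M(t_r,x)>2a$, so $\tau(x)<t_r$. For $t\le t_r$ and $x\in U_r$, neither $M$ nor $v$ depends on the coordinates beyond $r$. Thus $F$ is a chain.

Call $x$ *exceptional* if $v(x)>2$ and $|\tau(x)-\beta P|\le1$ for some $\beta\in\{1,\dots,P\}$. At every other point, only head thresholds contribute to the dependence of $M$ on $t$ near $(\tau(x),x)$. Indeed, suppose that $|\tau(x)-\beta P|\le1$ and $v(x)\le2$. Then $M\le2a$, so the head coordinate of block $\beta$ is at least $4a$. By (5), all coordinates in that block exceed $3a$.

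*Step 3: smoothness.* The gradient of $F$ is locally Lipschitz, so it suffices to bound second derivatives almost everywhere. Dots denote derivatives along a unit direction in $x$.

Since $\|E_x\|\lesssim1$, we have $|\dot\tau|\lesssim1/E_t$. The second derivatives of $E-M$ in $(t,x)$ are $\lesssim1/\rho$.

At a nonexceptional point, let $\xi_j$ be the rising head threshold, and put $\pi=((\xi_j-x_j)_+/M)^{q-1}$. If there is none, omit the terms involving $\pi$. Then $M_t=\pi\xi_j'$. Differentiating $E(\tau(x),x)=0$ twice gives
$$E_t|\ddot\tau|\lesssim\frac1\rho+\frac{1+\pi^{(q-2)/(q-1)}(\xi_j'\dot\tau)^2}{a}+\pi|\xi_j''|\dot\tau^2.$$
Because $P^{1/(q-1)}\le2$, we have $\pi^{(q-2)/(q-1)}\le2(\pi+1/P)$. Moreover,
$$\xi_j'=O(P),\qquad\xi_j''=O(1),\qquad(\pi+1/P)\xi_j'\lesssim E_t,\qquad\pi\rho\lesssim E_t.$$
Hence $|\ddot\tau|\lesssim1/\rho$, while $B_t=O(\rho)$.

At an exceptional point, the same differentiation gives $|\ddot\tau|\lesssim an^2\le e^\lambda$, while $B_t\le2e^{-\lambda}$.

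In both cases $B_t|\ddot\tau|\lesssim1$. The quantities $B_w$, $\dot w$, $\ddot w$ and all second derivatives of $B$ are $\lesssim1$ in modulus. Therefore $|\ddot\Psi|\lesssim1$. Finally, $\chi''$ contributes only when $\tau\in[P^2+4,P^2+5]$, where $\rho=1$ and $|\dot\Psi|\lesssim1$. So $\nabla F$ has Lipschitz constant $\lesssim1$.

*Step 4: pseudoconvexity.* Fix $\bar x$. Define $\Theta(w)$ by $B(\Theta(w),w)=\Psi(\bar x)$, and put $\tilde E(x)=E(\Theta(w(x)),x)$. Then $\tilde E$ has the sign of $\Psi(\bar x)-\Psi$. We claim that $\tilde E$ is convex near $\bar x$.

If $\tau(\bar x)$ is outside the windows, then $\Theta$ is constant and the claim is clear. Otherwise $\Theta$ stays in one window, where $\rho=1$ and the head thresholds are constant. There $B_{tt}=O(\lambda B_t)$, both $B_w$ and $B_{tw}$ are $O(\lambda\kappa)$, and $B_{ww}=O(\lambda^2\kappa)$. Implicit differentiation gives
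$$|\Theta'|+|\Theta'|^2+|\Theta''|=O(\lambda^3\kappa/B_t),\qquad\kappa/B_t\le\min\{1,e^{\lambda(3-2w)}\}.$$
Thus the first two derivatives of $\Theta$ are $O(\lambda^3w^{-3})$. Near an exceptional point we have $w>\sqrt5$, so the first two derivatives of each $\xi_j\circ\Theta$ are
$$O(\lambda^3e^{-2\lambda(w-2)})=O(\lambda^3w^{-3}).$$
Near any other point, the variation of the thresholds does not affect $M$, by Step 2.

Treat $v\ge0$ as an independent variable, with $w=\sqrt{1+v^2}$, and consider
$$\Gamma(v,x)=M(\Theta(w),x)+\Theta(w)+\mu w.$$
The function $M$ is convex in the vector $(\xi_j-x_j)_j$, with partial derivatives in $[0,1]$, and only one threshold moves at a time. Since $w_{vv}=w^{-3}$ and $0\le w_v\le1$, we obtain locally
$$\Gamma_v\ge(\mu-O(\lambda^3))w_v\ge0,\qquad d^2\Gamma\ge(\mu-O(\lambda^3))w^{-3}(dv)^2\ge0.$$
Composition with the convex function $v(x)$ proves the claim.

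Suppose that the minimum of $\Psi$ on some segment is smaller than both endpoint values. Let $\bar x$ be the first point at which it is attained. Along the segment $\tilde E\le0=\tilde E(\bar x)$, with strict inequality before $\bar x$. This contradicts local convexity. Hence $\Psi$ is quasiconcave. Its gradient never vanishes, since
$$\frac{\partial\Psi}{\partial x_0}=\frac{B_t}{(1+e^{x_0/P})E_t}>0.\tag{15}$$
If $\Psi(y)>\Psi(x)$, quasiconcavity gives $\langle\nabla\Psi(x),y'-x\rangle\ge0$ for all $y'$ near $y$. The inequality is therefore strict at $y$. It follows that $F$ is pseudoconvex.

*Step 5: the residual.* Let $x\in U_k$ and $\|\nabla G(Ax)\|^2\le1/(8\lambda)$. Then $v^2\le1/(4\lambda)$ and $x_0\le1$. So $x$ is not exceptional, $\kappa\ge\frac12$, $B_t\ge\rho/2$ and $E_t\lesssim\rho$. Also $\tau(x)<P^2+1$, so $\chi'=1$. By (15), $\|\nabla F(x)\|\gtrsim1$.

Thus $\operatorname{Res}\gtrsim1$ on $U_k$. Apply Lemma 4 to $F$ and the summands of $G$. It shows that $P^5-1$ rounds do not suffice once $K\ge P^{9/2}\lambda^{c'}$, for an absolute constant $c'$. Choosing the largest such $P$ completes the proof. □

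## 5. Concluding Remarks

With sufficiently many objectives, split pseudoconvex optimization has dimension-free complexity $\varepsilon^{-4/3}$, up to logarithmic factors. This improves the $\varepsilon^{-2}$ guarantee obtained by treating it as a split pseudomonotone variational inequality. It also shows that pseudoconvexity has an unavoidable cost compared with convexity.

We have not determined the exact exponent for two objectives. It lies in $[10/9,6/5]$ without constraints and in $[10/9,4/3]$ with them. Our upper bounds use function values, known constants $L_i$, $\alpha$ and $R$, and pseudoconvexity on the whole space. They do not cover pseudoconvexity only on $C_i$, or the general pseudocontractive fixed point constraints of [1].
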